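# Multiple Access Channels with Cooperative Encoders: When Is Causal Knowledge of the Interference Enough?

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The two-user Gaussian Multiple Access Channel (MAC) with a common message or with conferencing encoders is studied when an additive interference is known causally to both encoders. The interference is i.i.d., with an arbitrary law of finite nonzero variance. At every signal-to-noise ratio, we determine exactly which boundary points of the interference-free capacity region remain achievable. They are described by a single-letter scalar quantization problem, which is evaluated in the limit of strong Gaussian interference. The whole interference-free region is shown to be achievable to within $\frac12\log_2(\pi e/6)<0.255$ bit per message with a common message, and to within twice this amount with conferencing. For $K$ users with independent messages and equal shares of a fixed total power, the loss in sum capacity is of order $1/K$, and its leading coefficient is found.**

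## I. INTRODUCTION

In a Multiple Access Channel (MAC), several transmitters share one receiver. Two classical forms of cooperation among them are a common message (MACCM) [1] and a conference over links of finite capacity (MACCE) [2], [3].

Coding with a state known causally to the transmitter goes back to Shannon [4]. On the Gaussian channel, an additive Gaussian interference known non-causally costs nothing [5]. The causal case, called the dirty tape channel, is different. Erez, Shamai and Zamir [6] showed that a single user loses at most the shaping loss $\frac12\log(\pi e/6)$, and loses exactly this amount for worst-case interference at high signal-to-noise ratio (SNR).

Khosravi-Farsani and Marvasti [7, Theorem 2] proved that the Gaussian MACCM keeps its interference-free capacity region when a Gaussian interference is known non-causally to both encoders. The same holds for the MACCE [3], [7]. For causal knowledge they gave an inner bound based on linear cancellation, following [8]. That bound shrinks to the origin as the interference grows. Lapidoth and Steinberg [9] and Li, Simeone and Yener [10] showed that a causally informed MAC benefits from describing past states to the receiver. The capacity region of the finite-alphabet MAC with causal state remains unknown, although Lapidoth and Ni [11] recently found it when the receiver must also recover the state almost losslessly. Lattice layering for a common interference, and the use of one encoder as a helper, have been studied for non-causal knowledge in [12]–[14].

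This paper strengthens Theorem 2 of [7] and its conferencing counterpart in two ways. First, we find all boundary points of the interference-free region for which causal knowledge suffices. Second, we replace the causal inner bound by one that is within a universal constant of capacity. We also show that, with many equal-power users, cooperation removes the shaping loss from the sum capacity, and we find the exact speed. To our knowledge, none of these results was known. The rest of the causal capacity region is determined only up to the constant gap.

The direct parts combine the state description of [9], [10] with the scalar lattice strategies of [6] and layering as in [12]. The main new ingredient is the converse. It shows that a causal encoder attains its interference-free rate only if the other encoder effectively quantizes the interference. Its tools are Talagrand's inequality [15] and Borell's reverse hypercontractivity [16], which were used for other converses in [17] and [18], respectively.

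Section II gives the models. Section III contains the results, for the MACCM in III-A, the MACCE in III-B, and $K$ users in III-C. Section IV concludes.

## II. CHANNEL MODELS AND DEFINITIONS

Logarithms are natural, and bold letters denote vectors of length $n$. We write $\Lambda(x):=\frac12\log(1+x)$, $\bar\beta:=1-\beta$, $x^+:=\max\{x,0\}$, and

$$c:=\frac{\pi e}{6},\qquad g:=\frac12\log c .$$

The symbol $N_\nu$ denotes a zero-mean Gaussian random variable (r.v.) of variance $\nu$, independent of the other variables under discussion. Its density is $\varphi_\nu$, and $\Phi$ is the standard normal distribution function.

The channel is

$$Y_t=X_{1,t}+X_{2,t}+S_t+Z_t,\qquad t=1,\dots,n. \tag{1}$$

The noise $Z_t$ is i.i.d. zero-mean Gaussian with variance $P_Z>0$. The interference $S_t$ is i.i.d. with an arbitrary law $\mu$ of mean zero and variance $0<P_S<\infty$. The messages are uniform. The messages, $\mathbf S$ and $\mathbf Z$ are mutually independent, and the decoder observes only $\mathbf Y$.

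As in [7], encoder $i$ obeys $\mathbb E\|\mathbf X_i\|^2\le nP_i$, where $P_i>0$ and the expectation is over the messages and the interference. A capacity region is the closure of the set of rates achievable with vanishing average error probability.

*A) The two-user MACCM:* The messages $W_0,W_1,W_2$ have rates $R_0,R_1,R_2$, and $X_{i,t}$ is a function of $(W_0,W_i,S^t)$. The capacity region is denoted by $\mathcal C_{CM}$. Put $P_\beta:=P_1+P_2+2\sqrt{\bar\beta_1\bar\beta_2P_1P_2}$. The interference-free region is

$$\mathcal C^0_{CM}:=\bigcup_{0\le\beta_1,\beta_2\le1}\left\{\begin{array}{l}R_0,R_1,R_2\ge0\\ R_i\le\Lambda(\beta_iP_i/P_Z),\quad i=1,2\\ R_1+R_2\le\Lambda\big((\beta_1P_1+\beta_2P_2)/P_Z\big)\\ R_0+R_1+R_2\le\Lambda(P_\beta/P_Z)\end{array}\right\}. \tag{2}$$

*B) The two-user MACCE:* There is no common message. Before observing any interference, the encoders hold a deterministic, possibly interactive conference as in [2]. Encoder 1 sends in total $V_1$, which takes at most $e^{nC_{12}}$ values. Encoder 2 sends $V_2$, which takes at most $e^{nC_{21}}$ values. Then $X_{i,t}$ is a function of $(W_i,V_1,V_2,S^t)$. The capacity region is $\mathcal C_{CE}$, and the interference-free region is

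$$\mathcal C^0_{CE}:=\bigcup_{0\le\beta_1,\beta_2\le1}\left\{\begin{array}{l}0\le R_1\le\Lambda(\beta_1P_1/P_Z)+C_{12}\\ 0\le R_2\le\Lambda(\beta_2P_2/P_Z)+C_{21}\\ R_1+R_2\le\Lambda\big((\beta_1P_1+\beta_2P_2)/P_Z\big)+C_{12}+C_{21}\\ R_1+R_2\le\Lambda(P_\beta/P_Z)\end{array}\right\}. \tag{3}$$

A point of a rate region is a *boundary point* if adding any $\epsilon>0$ to all its coordinates takes it out of the region.

*Definition:* A *quantizer* of $S\sim\mu$ consists of a r.v. $T$ on a standard Borel space, independent of $S$, an integer index $J=J(T,S)$ with $H(J|T)<\infty$, and a real reconstruction $B=B(T,J)$. For $Q,\nu>0$, let

$$\Gamma(Q,\nu):=\sup\big\{I(B;B+N_\nu)-H(J|T):\ \mathbb E(B-S)^2\le Q\big\}, \tag{4}$$

where the supremum is over quantizers. Let $\Gamma(0,\nu):=\lim_{Q\downarrow0}\Gamma(Q,\nu)$, which may be $-\infty$.

We use three known facts.

*Dithering* [19]. Let $T$ be uniform on $[0,\Delta)$ and independent of a collection of r.v.'s containing $V$. Let $T+\Delta J$ be the point of $T+\Delta\mathbb Z$ nearest to $V$. Then $T+\Delta J-V$ is uniform on $[-\Delta/2,\Delta/2]$ and independent of that collection.

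*Talagrand's inequality* [15]. A law $\lambda$ on $\mathbb R^n$ can be coupled with $\mathcal N(0,\nu I_n)$ so that the mean squared distance is at most $2\nu D(\lambda\|\mathcal N(0,\nu I_n))$. The successive conditional quantile coupling achieves this, and it depends measurably on $\lambda$.

*Reverse hypercontractivity* [16]. Let the coordinate pairs of $(\mathbf N_1,\mathbf N_2)$ be i.i.d. and jointly Gaussian with correlation $\rho\in(0,1)$. For nonnegative $f_1,f_2$, we have $\mathbb E[f_1(\mathbf N_1)f_2(\mathbf N_2)]\ge\|f_1(\mathbf N_1)\|_{1-\rho}\|f_2(\mathbf N_2)\|_{1-\rho}$. In particular, for $[0,1]$-valued functions,

$$\mathbb E[f_1(\mathbf N_1)]\,\mathbb E[f_2(\mathbf N_2)]\le\big(\mathbb E[f_1(\mathbf N_1)f_2(\mathbf N_2)]\big)^{1-\rho}. \tag{5}$$

## III. MAIN RESULTS

### *III-A) The two-user MACCM:*

We begin with a coding theorem, which is a layered form of the block Markov schemes of [9], [10]. It holds for any number of encoders whose inputs add as in (1).

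***Theorem 1 (Layered coding):*** Let $T_1,\dots,T_L$, $S\sim\mu$ and $Z\sim\mathcal N(0,P_Z)$ be independent. Let $\xi_j=\xi_j(T_j,S)$ be real, and let $J_j=J_j(T_j,S)$ be integer-valued with $H(J_j|T_j)<\infty$. Let the real numbers $a_{ij}$ satisfy $\sum_ia_{ij}=1$ and $\mathbb E(\sum_ja_{ij}\xi_j)^2\le P_i$. Put $Y:=S+\sum_j\xi_j+Z$, $O_j:=(Y,T^{j-1},J^{j-1})$, and

$$r_j:=I(T_j;O_j)-H(J_j|T_j,O_j). \tag{6}$$

If all $r_j$ are positive, then $L$ independent messages with any rates below $r_1,\dots,r_L$ can be sent reliably by causal encoders, provided that message $j$ is known to every encoder $i$ with $a_{ij}\ne0$.

***Proof of Theorem 1:***

Given rates $R_j<r_j$, choose $R_j'>H(J_j|T_j,O_j)$ with $R_j+R_j'<I(T_j;O_j)$. Use $m+L$ blocks of length $n$. Independently for each block and layer, draw $e^{n(R_j+R'_j)}$ codewords i.i.d. from the law of $T_j$, and randomly assign the elements of $\mathbb Z^n$ to $e^{nR'_j}$ bins.

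In each block, the codeword of layer $j$ is indexed by fresh data and by the bin of the sequence $\mathbf J_j$ of the preceding block. The first block uses a fixed bin index, and the last $L$ blocks use fixed data. By induction, every encoder that knows message $j$ can compute this index. Encoder $i$ sends $\sum_ja_{ij}\xi_j(T_{j,t},S_t)$, which is causal.

The indices used in a block are independent of that block's codebooks, interference and noise. Hence, over the ensemble, the transmitted variables in each block are i.i.d. with the law in the statement. Given the true $\mathbf O_j$, information-density threshold decoding finds the codeword of layer $j$ with vanishing error probability. Given $(\mathbf T_j,\mathbf O_j)$ and the bin index, the Slepian–Wolf decoder finds $\mathbf J_j$ with vanishing error probability. It searches among the at most $e^{n(H+\epsilon)}$ sequences of conditional probability at least $e^{-n(H+\epsilon)}$, where $H=H(J_j|T_j,O_j)$.

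For $j=1,\dots,L$ in turn, the receiver thus decodes layer $j$ in the first $m+L-j+1$ blocks and recovers $\mathbf J_j$ in the first $m+L-j$ blocks. All data are decoded, at rates $R_jm/(m+L)$.

Each empirical power converges in $L^1$ to a number at most $P_i$. So some realization of the code has small error probability and expected powers at most $P_i+\epsilon$. A vanishing fraction of silent channel uses restores the power constraints. Finally, let $m\to\infty$. ■

The next theorem is the main result.

***Theorem 2 (Gaussian MACCM):*** Consider the MACCM (1) with the interference known causally to both encoders. Then $\mathcal C_{CM}\subseteq\mathcal C^0_{CM}$, and the following hold.

**I)** A boundary point $(R_0,R_1,R_2)$ of $\mathcal C^0_{CM}$ belongs to $\mathcal C_{CM}$ if and only if

$$\begin{aligned}&R_1=\Lambda(P_1/P_Z)\ \text{ and }\ R_0+R_2\le\Gamma(P_2,P_1+P_Z),\\ \text{or}\quad&R_2=\Lambda(P_2/P_Z)\ \text{ and }\ R_0+R_1\le\Gamma(P_1,P_2+P_Z).\end{aligned} \tag{7}$$

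For every interference law,

$$\Gamma(Q,\nu)\ge\frac12\log\frac{Q}{c\nu}, \tag{8}$$

and for Gaussian interference,

$$\Gamma(Q,\nu)\le\frac12\log\frac{Q}{c\nu}+\frac{\nu}{2P_S}+\frac{\sqrt{3Q}\,(\sqrt{P_S}+\sqrt Q)}{P_S}. \tag{9}$$

**II)** For every $(R_0,R_1,R_2)\in\mathcal C^0_{CM}$,

$$\big((R_0-g)^+,(R_1-g)^+,(R_2-g)^+\big)\in\mathcal C_{CM}. \tag{10}$$

***Remarks:***

1. User 1 can attain its interference-free rate exactly when $\Gamma(P_2,P_1+P_Z)\ge0$. If $P_2\ge\frac{\pi e}{6}(P_1+P_Z)$, this holds for every interference law. For any smaller $P_2$, it fails for all sufficiently strong Gaussian interference. By comparison, the causal inner bound of [7] reaches this rate only if $P_2\ge P_S$.
2. Take $P_1=20$, $P_2=40$ and $P_Z=1$, as in the example of [7]. Whatever the interference, user 1 can send at its full rate $\frac12\log_221$ bits while user 2 sends at least $0.21$ bit.
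3. No smaller universal constant can replace $g$ in (10). With $R_1=R_2=0$, the model is a single-user dirty tape channel, whose worst-case loss tends to $g$ at high SNR [6].

***Proof of Theorem 2:***

*Part I)* We need three lemmas. The first collects the properties of $\Gamma$.

*Lemma 1:* For $Q>0$, the function $\Gamma$ is finite and satisfies (8) and, for Gaussian interference, (9). It is nonincreasing in $\nu$, and nondecreasing and continuous in $Q>0$. Moreover, $\Gamma(0,\nu)<0$.

*Proof of Lemma 1:* The dithered quantizer with $\Delta=\sqrt{12Q}$ has distortion $Q$ and satisfies $h(B)=\log\Delta+H(J|T)$. Since $h(B+N_\nu)\ge h(B)$, we obtain (8). Also, $\Gamma(Q,\nu)\le\Lambda((\sqrt{P_S}+\sqrt Q)^2/\nu)$. Monotonicity is immediate. A random choice between two quantizers can be included in $T$, and $h(B+N_\nu)$ is concave in the law of $B$. Thus $\Gamma$ is concave, and hence continuous, in $Q>0$.

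For (9), let $f:=\varphi_{P_S}$ and fix a value of $(T,J)$. Suppose that its cell has probability $p>0$, reconstruction $b$, and conditional mean squared error $d$. Define $r_0>0$ by

$$2r_0f(b)e^{|b|r_0/P_S}=p .$$

Because $f(b+x)\le f(b)e^{|bx|/P_S}$, the conditional probability of $|S-b|\le r$ is at most $r/r_0$ for $r\le r_0$. Therefore $d\ge\int_0^{r_0}2r(1-r/r_0)\,dr=r_0^2/3$, which gives

$$-\log p\ge-\log f(b)-\tfrac12\log(12d)-|b|\sqrt{3d}/P_S .$$

Averaging with the Jensen and Cauchy–Schwarz inequalities yields

$$H(J|T)\ge-\mathbb E\log f(B)-\tfrac12\log(12Q)-\sqrt{3Q\,\mathbb EB^2}/P_S .$$

On the other hand, $h(B+N_\nu)\le-\mathbb E\log f(B+N_\nu)=-\mathbb E\log f(B)+\nu/(2P_S)$. Together with $\mathbb EB^2\le(\sqrt{P_S}+\sqrt Q)^2$, these prove (9).

For the last claim, split $N_\nu$ into two independent halves, added to $S$ and to $B-S$. This gives

$$I(B;B+N_\nu)\le I(S;S+N_{\nu/2})+\Lambda(2Q/\nu).$$

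Also, $H(J|T)\ge I(S;B)$. By lower semicontinuity of mutual information, $\liminf I(S;B)\ge I(S;S)$ along any sequence of quantizers with $Q\to0$. Hence $\Gamma(0,\nu)\le I(S;S+N_{\nu/2})-I(S;S)$. The right side is $-\infty$ unless $S$ is discrete with finite entropy. In that case it equals $-H(S|S+N_{\nu/2})$, which is negative because $S$ is not constant. □

*Lemma 2:* Let $P,Q,\epsilon>0$ and $\nu:=P+P_Z$, and suppose that $\Gamma(Q,\nu)\ge0$. In Theorem 1, let layers $2,\dots,L$ have $J_j=0$ and zero-mean Gaussian $\xi_j=T_j$, with positive variances summing to $P$. There is a first layer with $\mathbb E\xi_1^2\le Q$ for which all $r_j$ are positive and

$$r_1>\Gamma(Q,\nu)-\epsilon,\qquad\sum_{j\ge2}r_j>\Lambda(P/P_Z)-\epsilon .$$

*Proof of Lemma 2:* Take a quantizer $(T,J,B)$ of distortion at most $Q$. Let $T_1:=(\Theta,T,N_Q)$, where $\Theta$ is an independent Bernoulli$(\theta)$ r.v. Set $(\xi_1,J_1):=(B-S,J)$ if $\Theta=0$, and $(\xi_1,J_1):=(N_Q,0)$ otherwise. Since

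$$I(T;B+N_\nu)-H(J|T,B+N_\nu)=I(B;B+N_\nu)-H(J|T),$$

conditioning on $\Theta$ gives

$$r_1\ge(1-\theta)\big[I(B;B+N_\nu)-H(J|T)\big]+\theta\,I(N_Q;N_Q+S+N_\nu).$$

The last mutual information is positive and does not depend on the quantizer. For $j\ge2$, we have $r_j>0$ because $T_j$ is correlated with $Y$. When $\Theta=0$, the pair $(T_1,J_1)$ determines $S+\xi_1$. Hence

$$\sum_{j\ge2}r_j=I(T_2,\dots,T_L;Y,T_1,J_1)\ge(1-\theta)\Lambda(P/P_Z).$$

Choose $\theta>0$ small, and then choose a quantizer sufficiently close to the supremum in (4). □

The third lemma is the core of the converse. In it, $\mathbf B$ is the interference together with the signal of a helping encoder.

*Lemma 3:* Fix $P>0$, $Q\ge0$ and $\nu:=P+P_Z$. For a sequence of block lengths $n\to\infty$, let $(G,W)$ be finite-valued and independent of $(\mathbf S,\mathbf Z)$. Let $\mathbf Y=\mathbf B+\mathbf X+\mathbf Z$, where $B_t$ is a function of $(G,S^t)$ and $X_t$ is a function of $(G,W,S^t)$. Suppose that

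$$\begin{aligned}\mathbb E\|\mathbf X\|^2&\le nP+o(n),&\mathbb E\|\mathbf B-\mathbf S\|^2&\le nQ+o(n),\\ H(G,W|\mathbf Y)&=o(n),&H(W|G)&\ge n\Lambda(P/P_Z)-o(n).\end{aligned} \tag{11}$$

Then $\limsup H(G)/n\le\Gamma(Q,\nu)$.

*Proof of Lemma 3:* Put $F:=(G,\mathbf S)$ and $F_t:=(G,S^{t-1})$. Write $B_t=b_t(S_t)$ and $X_t=x_t(W,S_t)$, suppressing the dependence on $F_t$. Let $\tau$ be uniform on $\{1,\dots,n\}$ and independent of everything else. We will show that $B_\tau$ is nearly determined by $F_\tau$ and a Gaussian observation of $\mathbf B$. This allows us to replace $B_\tau$ by a quantizer output.

*Step 1: An exactly Gaussian observation.* By (11),

$$h(\mathbf X+\mathbf Z|F)=h(\mathbf Z)+I(W;\mathbf Y|F)\ge\tfrac n2\log(2\pi e\nu)-o(n).$$

With the power bound, this implies

$$\mathbb E\,D\big(P_{\mathbf X+\mathbf Z|F}\,\big\|\,\mathcal N(0,\nu I_n)\big)=o(n). \tag{12}$$

Apply Talagrand's inequality conditionally on $F$. We obtain $\tilde{\mathbf Z}\sim\mathcal N(0,\nu I_n)$, independent of $F$, such that $\tilde{\mathbf Y}:=\mathbf B+\tilde{\mathbf Z}$ satisfies $\mathbb E\|\mathbf Y-\tilde{\mathbf Y}\|^2\le n\eta^2$, where $0<\eta=\eta_n\to0$.

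Fix $\rho\in(0,1)$. Let $\mathbf N'\sim\mathcal N(0,\eta I_n)$ and $\mathbf N''\sim\mathcal N(0,\nu I_n)$ be independent of each other and of all preceding variables. Define

$$\mathbf Y':=\mathbf Y+\mathbf N',\qquad\hat{\mathbf Z}:=\rho^2\tilde{\mathbf Z}+\rho\sqrt{1-\rho^2}\,\mathbf N'',\qquad\hat{\mathbf Y}:=\mathbf B+\hat{\mathbf Z}.$$

The coordinates of $\hat{\mathbf Z}$ have variance $\rho^2\nu$ and correlation $\rho$ with those of $\tilde{\mathbf Z}$. The difference $\tilde{\mathbf Z}-\hat{\mathbf Z}$ is independent of $(F,\hat{\mathbf Z})$, so $F-\hat{\mathbf Y}-\tilde{\mathbf Y}$ is a Markov chain.

We have

$$I(G,W;\mathbf Y|\mathbf Y')\le h(\mathbf N')-h(\mathbf Z|\mathbf Z+\mathbf N')=n\Lambda(\eta/P_Z),$$

and therefore $H(G,W|\mathbf Y')=o(n)$. Moreover, for any functions $\Xi,\Xi'$ of $(F,\hat{\mathbf Y})$,

$$I(\Xi;\mathbf Y'|\tilde{\mathbf Y},\Xi')\le h(\mathbf Y'-\tilde{\mathbf Y})-h(\mathbf N')\le n\Lambda(\eta)=o(n).$$

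These bounds and the Markov chain give

$$H(G|\hat{\mathbf Y})\le H(G|\tilde{\mathbf Y})\le H(G|\mathbf Y')+I(G;\mathbf Y'|\tilde{\mathbf Y})=o(n), \tag{13}$$

$$I(\mathbf S;W,\mathbf Y'|G,\hat{\mathbf Y})\le I(\mathbf S;\tilde{\mathbf Y}|G,\hat{\mathbf Y})+I(\mathbf S;\mathbf Y'|G,\hat{\mathbf Y},\tilde{\mathbf Y})+H(W|\mathbf Y')=o(n). \tag{14}$$

*Step 2: Costa's auxiliary variable can be estimated.* Put $P_Z':=P_Z+\eta$, $\nu':=P+P'_Z$, $\alpha:=P/\nu'$, and

$$A_t(w,s):=x_t(w,s)+\alpha b_t(s).$$

Let $U_t:=(F_t,Y'_{t+1},\dots,Y'_n)$. With fixed versions of the conditional probabilities of $W$, define

$$\ell_t(y):=\log\frac{p(W|U_t,S_t)\,\varphi_{P'_Z}(y-B_t-X_t)}{p(W|U_t,Y'_t=y)\,\varphi_{\nu'}(y-B_t)} .$$

By causality, the numerator is the conditional density of $(W,Y'_t)$ given $(U_t,S_t)$. The denominator is also a probability density in $(W,y)$. Hence $\mathbb E\,e^{-\ell_t(Y'_t)}\le1$.

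For $t<n$, the tuples $(U_t,S_t)$ and $(U_{t+1},Y'_{t+1})$ contain the same variables. The entropy terms therefore telescope:

$$\sum_t\mathbb E\,\ell_t(Y'_t)=H(W|G,\mathbf Y')-H(W|G)+n\Lambda(P/P'_Z)+\frac{\mathbb E\|\mathbf X\|^2-nP}{2\nu'}\le o(n).$$

Thus $\ell:=\ell_\tau(Y'_\tau)$ satisfies $\mathbb E[e^{-\ell}-1+\ell]\to0$. The function $e^{-x}-1+x$ is nonnegative and is bounded away from zero outside each neighborhood of $0$. So $\ell_\tau(Y'_\tau)\to0$ in probability.

Given $(U_t,S_t,W)$, the function $\ell_t$ is fixed and $Y'_t$ is Gaussian with variance at least $P_Z$. Under this conditioning, Cauchy–Schwarz gives, for every Borel set $E$,

$$\Pr(Y'_t+1\in E)\le e^{1/(2P_Z)}\Pr(Y'_t\in E)^{1/2}.$$

Hence $\ell_\tau(Y'_\tau+1)\to0$ in probability as well. Whenever both values on the left are finite,

$$P'_Z\big[\ell_t(y+1)-\ell_t(y)\big]=A_t(W,S_t)-\alpha\big(y+\tfrac12\big)-P'_Z\log\frac{p(W|U_t,Y'_t=y+1)}{p(W|U_t,Y'_t=y)} .$$

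Consequently, there are functions $\hat A_t$ of $(F_t,W,\mathbf Y')$ such that

$$A_\tau(W,S_\tau)-\hat A_\tau\to0\quad\text{in probability}. \tag{15}$$

*Step 3: Resampling the interference and the message.* Draw $S'_t$ from the conditional law of $S_t$ given $(F_t,\hat{\mathbf Y})$, conditionally independently of everything else. The divergence of the law of $(F_t,\hat{\mathbf Y},W,\mathbf Y',S_t)$ from that of $(F_t,\hat{\mathbf Y},W,\mathbf Y',S'_t)$ is $I(S_t;W,\mathbf Y'|F_t,\hat{\mathbf Y})$. By (14), these divergences sum to $o(n)$. Pinsker's inequality shows that (15) also holds with $S'_\tau$ in place of $S_\tau$. Hence, for each $\gamma>0$,

$$e_n:=\Pr\big(|A_\tau(W,S_\tau)-A_\tau(W,S'_\tau)|>\gamma\big)\to0 .$$

Now draw $W^*$ from $P_{W|G}$, conditionally independently of everything else. Let $e_n^*$ be the same probability with $W^*$ in place of $W$. We show that $e^*_n\to0$.

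Since $\mathbb E\|\mathbf B\|^2=O(n)$, we have $I(\mathbf S;\hat{\mathbf Y}|G)\le nC$ for a constant $C$, which may depend on $\rho$. So the conditional law of $S_t$ given $(F_t,\hat{\mathbf Y})$ has a density $\pi_t$ with respect to $\mu$, and $\mathbb E\log\pi_\tau(S'_\tau)\le C$. Using $x\log x\ge-1$ and Markov's inequality, we get, for $M>1$,

$$\Pr\big(\pi_\tau(S'_\tau)>M\big)\le\frac{C+1}{\log M}.$$

Fix $t$ and $s$, and put

$$f_1:=\mathbf 1\{|A_t(W,S_t)-A_t(W,s)|>\gamma\},\qquad f_2:=\min\{\pi_t(s)/M,1\}.$$

Given $F$, the variable $f_1$ is a function of $W$, the variable $f_2$ is a function of $\hat{\mathbf Z}$, and $W-\tilde{\mathbf Z}-\hat{\mathbf Z}$ is a Markov chain. Applying (5) to $\mathbb E[f_1|F,\tilde{\mathbf Z}]$ and $f_2$ gives

$$\mathbb E[f_1|F]\,\mathbb E[f_2|F]\le\big(\mathbb E[f_1f_2|F]\big)^{1-\rho}.$$

Average over $F$, $t$ and $s\sim\mu$. The average of the left side is at least $\big[e_n^*-\Pr(\pi_\tau(S'_\tau)>M)\big]/M$. By Jensen's inequality, the average of the right side is at most $(e_n/M)^{1-\rho}$. Therefore

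$$e^*_n\le\frac{C+1}{\log M}+M^\rho e_n^{1-\rho}.$$

Letting $n\to\infty$ and then $M\to\infty$ proves

$$A_\tau(W^*,S_\tau)-A_\tau(W^*,S'_\tau)\to0\quad\text{in probability}. \tag{16}$$

*Step 4: Resampling hardly changes $B_\tau$.* Put $d:=\alpha\big(b_\tau(S_\tau)-b_\tau(S'_\tau)\big)$ and

$$\Psi_t(s,y):=\mathbb E\Big[\Phi\Big(\frac{y-x_t(W^*,s)}{\sqrt{P_Z}}\Big)\,\Big|\,F_t\Big].$$

By (16), $x_\tau(W^*,S'_\tau)-x_\tau(W^*,S_\tau)-d\to0$ in probability. Given $(\tau,F_\tau)$, the variable $W^*$ is independent of $(S_\tau,S'_\tau)$. Since $\Phi$ is bounded and Lipschitz,

$$\Psi_\tau(S'_\tau,0)-\Psi_\tau(S_\tau,-d)\to0\quad\text{in }L^1 .$$

Next, $\Psi_t(S_t,\cdot)$ is the distribution function of $X_t+Z_t$ given $F$. The divergence from a product measure is at least the sum of the marginal divergences. So (12) and Pinsker's inequality give

$$\sup_y\big|\Psi_\tau(S_\tau,y)-\Phi(y/\sqrt\nu)\big|\to0\quad\text{in }L^1 .$$

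The same holds with $S'_\tau$, because $(F_t,S'_t)$ and $(F_t,S_t)$ have the same law. It follows that $\Phi(-d/\sqrt\nu)\to1/2$, and hence $d\to0$, in probability. Since $\alpha\to P/\nu>0$ and the second moments are bounded,

$$\mathbb E\big|b_\tau(S_\tau)-b_\tau(S'_\tau)\big|\to0. \tag{17}$$

*Step 5: Extraction of a quantizer.* Fix $\Delta>0$ and an independent dither $T_0$, uniform on $[0,\Delta)$. Let $\check B=T_0+\Delta J$ and $T_0+\Delta J'$ be the points of $T_0+\Delta\mathbb Z$ nearest to $b_\tau(S_\tau)$ and $b_\tau(S'_\tau)$, respectively. The variable $T:=(\tau,F_\tau,T_0)$ is independent of $S_\tau$. For large $n$, the triple $(T,J,\check B)$ is therefore a quantizer of $S_\tau$ with distortion at most $Q+\Delta^2$.

By (17), $\mathbb E|J-J'|=\mathbb E|b_\tau(S_\tau)-b_\tau(S'_\tau)|/\Delta\to0$. For every $\lambda>0$,

$$H(J-J')\le\lambda\,\mathbb E|J-J'|+\log\sum_{k\in\mathbb Z}e^{-\lambda|k|},$$

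so $H(J-J')\to0$. Given $T$, the chain $J-S_\tau-\hat{\mathbf Y}-J'$ is Markov. Thus

$$H(J|T)\le I(J;J'|T)+H(J-J')\le\tfrac1nI(\mathbf S;\hat{\mathbf Y}|G)+o(1). \tag{18}$$

Since $\check B-B_\tau$ is independent of $B_\tau$, we also have $h(\hat{\mathbf Y})\le n\,h(B_\tau+N_{\rho^2\nu})\le n\,h(\check B+N_\nu)$. Combining this with (13) and (18),

$$\begin{aligned}\tfrac1nH(G)&\le\tfrac1n\big[h(\hat{\mathbf Y})-h(\hat{\mathbf Z})-I(\mathbf S;\hat{\mathbf Y}|G)\big]+o(1)\\&\le I(\check B;\check B+N_\nu)-H(J|T)-\log\rho+o(1)\\&\le\Gamma(Q+\Delta^2,\nu)-\log\rho+o(1).\end{aligned}$$

Let $n\to\infty$, and then let $\rho\uparrow1$ and $\Delta\downarrow0$. □

We now prove Part I. For the direct part, suppose that the first line of (7) holds. Apply Lemma 2 with $L=2$, $Q=P_2$ and $P=P_1$. Encoder 2 sends the first layer, which carries $(W_0,W_2)$, and encoder 1 sends the second. Theorem 1 and closure give the desired point. The second line is symmetric.

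For the converse, let $(R_0,R_1,R_2)\in\mathcal C_{CM}$. Take codes whose rates tend to this point and whose error probabilities vanish. Put $V:=W_0$ and

$$M_{i,t}:=\mathbb E[X_{i,t}|V,\mathbf S].$$

Along a subsequence, $\frac1n\mathbb E\|\mathbf M_i\|^2\to\bar\beta_iP_i$ for some $\beta_i\in[0,1]$. Then $\mathbb E\|\mathbf X_i-\mathbf M_i\|^2\le n\beta_iP_i+o(n)$. The two inputs are independent given $(V,\mathbf S)$, so $\mathbb E\|\mathbf X_1+\mathbf X_2\|^2\le nP_\beta+o(n)$. Reveal $\mathbf S$ to the decoder. Fano's inequality and the Gaussian entropy bound give

$$\begin{aligned}H(W_i|W_{3-i},V)&\le n\Lambda(\beta_iP_i/P_Z)+o(n),\\ H(W_1,W_2|V)&\le n\Lambda\big((\beta_1P_1+\beta_2P_2)/P_Z\big)+o(n),\\ H(V,W_1,W_2)&\le n\Lambda(P_\beta/P_Z)+o(n).\end{aligned} \tag{19}$$

These are the constraints of (2), so $\mathcal C_{CM}\subseteq\mathcal C^0_{CM}$.

The constraint on $R_0+R_1+R_2$ must be strict. Otherwise Lemma 3 would apply with constant $G$, with $W$ comprising all messages, and with $\mathbf B=\mathbf S$, $P=P_\beta$ and $Q=0$. It would give $0\le\Gamma(0,P_\beta+P_Z)$, contrary to Lemma 1.

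Now increase slightly each $\beta_i$ that is smaller than $1$. The constraint on $R_0+R_1+R_2$ stays strict. The constraint on $R_1+R_2$ is then strict too: either some $\beta_i$ was increased, or $\beta_1=\beta_2=1$ and $P_\beta=P_1+P_2$. The constraint on $R_i$ is strict unless $R_i=\Lambda(P_i/P_Z)$. Hence an achievable boundary point of $\mathcal C^0_{CM}$ has $R_i=\Lambda(P_i/P_Z)$ for some $i\in\{1,2\}$.

If $i=1$, apply Lemma 3 with $G=(W_0,W_2)$, $W=W_1$, $\mathbf B=\mathbf S+\mathbf X_2$ and $\mathbf X=\mathbf X_1$. This gives $R_0+R_2\le\Gamma(P_2,P_1+P_Z)$. The case $i=2$ is symmetric.

*Part II)* Fix $\beta_1,\beta_2$. Assign the power $Q_i:=\beta_iP_i$ to private message $i$, and the power

$$Q_0:=\Big(\sqrt{\bar\beta_1P_1}+\sqrt{\bar\beta_2P_2}\Big)^2$$

to the common message. These powers sum to $P_\beta$.

The private-rate constraints in (2) define a pentagon. Each point of the polytope in (2) is dominated by a convex combination of points at which $(R_1,R_2)$ is a vertex of this pentagon and the last constraint is tight. The region $\mathcal C_{CM}$ is convex by time sharing, and $x\mapsto(x-g)^+$ is convex and nondecreasing. So it suffices to treat these points. At a vertex with $R_i=0$, we may replace $\beta_i$ by $0$, since this does not decrease $P_\beta$.

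We may therefore order the messages, with the common message first, so that the $j$-th has power $q_j$ and rate $\Lambda(q_j/\nu_j)$, where $\nu_j:=P_Z+\sum_{l>j}q_l$. Discard every layer whose rate is at most $g$, renumber, and recompute the $\nu_j$. They can only decrease.

For the remaining layers, set

$$\Delta_j:=\sqrt{12q_j},\qquad\alpha_j:=\frac{q_j}{q_j+\nu_j},\qquad\kappa_j:=\prod_{l<j}(1-\alpha_l).$$

Let $T_j$ be uniform on $[0,\Delta_j)$. Let $U_j=T_j+\Delta_jJ_j$ be the point of $T_j+\Delta_j\mathbb Z$ nearest to $\alpha_j\kappa_jS$, and put $\xi_j:=U_j-\alpha_j\kappa_jS$. By dithering, the $\xi_j$ and $S$ are mutually independent, and $\xi_j$ has mean zero and variance $q_j$. Encoder $i$ sends its private layer plus $\sqrt{\bar\beta_iP_i/Q_0}$ times the common layer, omitting discarded layers. Its power is at most $P_i$.

From $O_j$ one can compute

$$Y^{(j)}:=Y-\sum_{l<j}U_l=\kappa_jS+\sum_{l\ge j}\xi_l+Z .$$

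The variable $U_j-\alpha_jY^{(j)}=(1-\alpha_j)\xi_j-\alpha_j\big(\sum_{l>j}\xi_l+Z\big)$ has variance $q_j\nu_j/(q_j+\nu_j)$. Therefore

$$\begin{aligned}r_j&\ge\log\Delta_j-h(T_j|Y^{(j)})-H(J_j|T_j,Y^{(j)})\\&=\log\Delta_j-h(U_j|Y^{(j)})\\&\ge\frac12\log(12q_j)-\frac12\log\frac{2\pi e\,q_j\nu_j}{q_j+\nu_j}=\Lambda(q_j/\nu_j)-g>0 .\end{aligned}$$

Theorem 1 now gives (10). ■

### *III-B) The two-user MACCE:*

The same lemmas settle the corresponding question for conferencing encoders.

***Theorem 3 (Gaussian MACCE):*** Consider the MACCE (1), with the conference held before transmission and the interference known causally to both encoders. Then $\mathcal C_{CE}\subseteq\mathcal C^0_{CE}$, and the following hold.

**I)** A boundary point $(R_1,R_2)$ of $\mathcal C^0_{CE}$ belongs to $\mathcal C_{CE}$ if and only if

$$\begin{aligned}&R_1=\Lambda(P_1/P_Z)+C_{12}\ \text{ and }\ R_2+C_{12}\le\Gamma(P_2,P_1+P_Z),\\ \text{or}\quad&R_2=\Lambda(P_2/P_Z)+C_{21}\ \text{ and }\ R_1+C_{21}\le\Gamma(P_1,P_2+P_Z).\end{aligned} \tag{20}$$

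**II)** If $(R_1,R_2)\in\mathcal C^0_{CE}$, then $\big((R_1-2g)^+,(R_2-2g)^+\big)\in\mathcal C_{CE}$.

***Proof of Theorem 3:***

*Part I)* For the first line of (20), encoder 1 passes a part of its message of rate $C_{12}$ to encoder 2, as in [2]. This part becomes a common message, and Theorem 2 applies. The second line is symmetric.

For the converse, put $V:=(V_1,V_2)$. The message pairs that produce a given transcript form a product set, so $W_1$ and $W_2$ are independent given $V$. Hence (19) holds. Since $(W_2,V_1)$ determines $V$,

$$H(W_1|W_2,V)\ge n(R_1-C_{12})-o(n).$$

The symmetric bound holds for $W_2$, and $H(W_1,W_2|V)\ge n(R_1+R_2-C_{12}-C_{21})-o(n)$. This gives the constraints of (3). As in Theorem 2, Lemma 3 makes the last constraint strict. The same perturbation of $\beta_1,\beta_2$ then shows that an achievable boundary point satisfies one of the two equalities in (20).

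Suppose that $R_1=\Lambda(P_1/P_Z)+C_{12}$, and take $G:=(W_2,V_1)$ and $W:=W_1$. The last display and (19) give $H(W|G)=n\Lambda(P_1/P_Z)+o(n)$. Hence $H(G)=n(R_2+C_{12})+o(n)$. Lemma 3, with $\mathbf B=\mathbf S+\mathbf X_2$ and $\mathbf X=\mathbf X_1$, yields the first line of (20). The other case is symmetric.

*Part II)* Put $u_1:=\min\{R_1,C_{12}\}$ and $u_2:=\min\{R_2,C_{21}\}$. By (2) and (3), the triple $(u_1+u_2,R_1-u_1,R_2-u_2)$ lies in $\mathcal C^0_{CM}$. Let encoder $i$ share a part of its message of rate $(u_i-g)^+$. The shared rates sum to at most $(u_1+u_2-g)^+$. By (10), user $i$ achieves $(u_i-g)^++(R_i-u_i-g)^+\ge(R_i-2g)^+$. ■

### *III-C) The MAC with many users:*

Now let $K$ encoders with independent messages use the channel $Y_t=\sum_{i=1}^KX_{i,t}+S_t+Z_t$. Each has power $P/K$ and knows the interference causally. There is no common message and no conference. Let $C_K$ be the sum capacity. Without interference it would be $\Lambda(P/P_Z)$.

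***Theorem 4 (Gaussian $K$-user MAC):*** Let $P>0$, $\nu:=P+P_Z$ and $Q^*:=\min\{Q>0:\Gamma(Q,\nu)\ge0\}$. Then $0<Q^*\le c\nu$, and the following hold.

**I)** For every $K$,

$$C_K\ge\Lambda(P/P_Z)-\frac12\log\Big(1+\frac{\pi e}{6K}\Big). \tag{21}$$

**II)** As $K\to\infty$ with $P$, $P_Z$ and $\mu$ fixed,

$$C_K=\Lambda(P/P_Z)-\frac{Q^*}{2\nu K}+o(1/K). \tag{22}$$

For Gaussian interference, the coefficient $Q^*/(2\nu)$ tends to $\pi e/12$ as $P_S\to\infty$, at every SNR.

***Remark:*** For $K\ge4$, the loss in (21) is smaller than the single-user shaping loss $g$.

***Proof of Theorem 4:***

The existence of $Q^*$, its bounds and its Gaussian limit follow from Lemma 1.

*Part I)* Let $0<Q<KP$. In Lemma 2, let each encoder send the fraction $1/K$ of the first layer, together with its own Gaussian layer of variance $(P-Q/K)/K$. Each encoder then uses power at most $P/K$. The first layer carries only bin indices, which all encoders can compute. By Theorem 1,

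$$\Gamma(Q,\nu-Q/K)\ge0\quad\Longrightarrow\quad C_K\ge\Lambda\Big(\frac{P-Q/K}{P_Z}\Big)=\Lambda(P/P_Z)+\frac12\log\Big(1-\frac{Q}{K\nu}\Big). \tag{23}$$

Choose $Q=c\nu/(1+c/K)$, so that $Q=c(\nu-Q/K)$. If $Q<KP$, then (8) and (23) give (21). Otherwise the right side of (21) is nonpositive.

*Part II)* Since $\Gamma$ is nonincreasing in its second argument, (23) applies with $Q=Q^*$ for all large $K$. This is the lower bound in (22).

For the upper bound, let $W$ comprise all messages. For each $K$, choose a code of length $n\ge K$ with $H(W)\ge n(C_K-K^{-2})$ and $H(W|\mathbf Y)\le nK^{-2}$. Put $M_{i,t}:=\mathbb E[X_{i,t}|\mathbf S]$, which is a function of $S^t$, and define

$$\mathbf B:=\mathbf S+\sum_i\mathbf M_i,\qquad\mathbf X:=\sum_i(\mathbf X_i-\mathbf M_i),\qquad Q_K:=\tfrac1n\mathbb E\|\mathbf B-\mathbf S\|^2 .$$

The inputs are independent given $\mathbf S$. Together with the Cauchy–Schwarz inequality, this gives

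$$\tfrac1n\mathbb E\|\mathbf X\|^2\le P-\tfrac1n\sum_i\mathbb E\|\mathbf M_i\|^2\le P-Q_K/K .$$

Revealing $\mathbf S$ to the decoder, we obtain

$$C_K\le\Lambda\Big(\frac{P-Q_K/K}{P_Z}\Big)+\frac2{K^2}\le\Lambda(P/P_Z)-\frac{Q_K}{2\nu K}+\frac2{K^2}. \tag{24}$$

By (21) and (24), the sequence $Q_K$ is bounded and $C_K\to\Lambda(P/P_Z)$. Along any subsequence with $Q_K\to Q$, Lemma 3 applies with constant $G$ and gives $\Gamma(Q,\nu)\ge0$. Thus $\liminf Q_K\ge Q^*$, and (24) proves (22). ■

## IV. CONCLUSION

For the two-user Gaussian MAC with cooperative encoders and i.i.d. interference, we found all boundary points of the interference-free region that survive when the interference is known only causally. At such a point, one user has its largest possible rate, and it is optimal for the other to quantize the interference symbol by symbol. The whole region survives up to the shaping loss per message with a common message, and up to twice that loss with conferencing. With $K$ equal-power users, the loss in sum capacity decays as $1/K$, with a coefficient given by the same quantization problem. An exact description of the rest of the causal capacity region remains open.

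## REFERENCES

[1] D. Slepian and J. K. Wolf, "A coding theorem for multiple access channels with correlated sources," *Bell Syst. Tech. J.*, vol. 52, pp. 1037–1076, 1973.

[2] F. M. J. Willems, "The discrete memoryless multiple access channel with partially cooperating encoders," *IEEE Trans. Inf. Theory*, vol. 29, no. 3, pp. 441–445, 1983.

[3] S. I. Bross, A. Lapidoth, and M. A. Wigger, "The Gaussian MAC with conferencing encoders," in *Proc. IEEE ISIT*, 2008, pp. 2702–2706.

[4] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Develop.*, vol. 2, pp. 289–293, 1958.

[5] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, no. 3, pp. 439–441, 1983.

[6] U. Erez, S. Shamai, and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, vol. 51, no. 11, pp. 3820–3833, 2005.

[7] R. Khosravi-Farsani and F. Marvasti, "Multiple access channels with cooperative encoders and channel state information," arXiv:1009.6008, 2010.

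[8] R. K. Farsani, B. Akhbari, and M. R. Aref, "Achievable rate regions for dirty tape channels and 'joint writing on dirty paper and dirty tape'," arXiv:1004.2616, 2010.

[9] A. Lapidoth and Y. Steinberg, "The multiple-access channel with causal side information: Common state," *IEEE Trans. Inf. Theory*, vol. 59, no. 1, pp. 32–50, 2013. See also arXiv:1106.0380.

[10] M. Li, O. Simeone, and A. Yener, "Multiple access channels with states causally known at transmitters," arXiv:1011.6639, 2010.

[11] A. Lapidoth and B. Ni, "Rates and nearly-lossless state over a multi-access channel with causal state information," arXiv:2610.41860, 2026.

[12] T. Philosof, R. Zamir, U. Erez, and A. Khisti, "Lattice strategies for the dirty multiple access channel," arXiv:0904.1892, 2009.

[13] S. Mallik and R. Koetter, "Helpers for cleaning dirty papers," in *Proc. Int. ITG Conf. Source and Channel Coding*, 2008.

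[14] W. Yang, Y. Liang, S. Shamai, and H. V. Poor, "State-dependent Gaussian multiple access channels: New outer bounds and capacity results," arXiv:1705.01640, 2017.

[15] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, pp. 587–600, 1996.

[16] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, pp. 225–234, 1982.

[17] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, no. 7, pp. 3992–4002, 2016.

[18] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, vol. 2, no. 2, pp. 103–163, 2019.

[19] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, vol. 38, no. 2, pp. 428–436, 1992.
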